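\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Univ}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\code}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact hybridization of nonlinear control systems\\ on nowhere dense sets of times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonlinear control system and ask how much of its behavior a continuous piecewise affine system with finitely many cells can reproduce without error, when extra state variables are allowed. For each $n$ we build one such system, affine in all its equations but one, with the following property. Take any compact family of $1$-Lipschitz curves $[0,1]\to[0,1]^n$ and any closed nowhere dense set $C\subset[0,1]$. One real initial condition can be chosen so that the trajectories reaching the target produce every curve of the family, and only curves that agree on $C$ with one of them. The measure of $C$ may be arbitrarily close to $1$. On an interval no such system can be exact, even for $\dot x=x^2$. Consequently every optimal control problem with continuous data, compact constraints, bounded horizon and convex extended velocity sets has a finite hybrid model with the same controllable set and the same optimal cost. We also characterize the sections of the controllable domains of these models, and we obtain an affine system with a piecewise affine cost for which the transition times of every optimal trajectory have positive measure.
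\end{abstract}

\section{Introduction}

Orbit transfers, flight plans and the motion of mechanical systems lead to problems in which a state governed by
\begin{equation}\label{eq:nl}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,
\end{equation}
must be brought to a target with the least possible value of
\begin{equation}\label{eq:cost}
J=\int_0^{t_f}l(x(t),u(t))\,dt .
\end{equation}
Hybrid computation \cite{DMMY,ADG} replaces $f$ by a continuous function which is affine on each cell of a mesh. Dumas and Rondepierre \cite{DR} carried this idea over to optimal control. They bound the error made on the controllable domain in bounded time. Assuming that transitions between cells do not accumulate and that controls are nonsingular, they describe the hybrid extremals as concatenations of affine feedbacks. The method rests on an exchange: one accepts an error, and expects in return a class of models with a simple structure.

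Two groups of results bear on this exchange. The first suggests that continuous piecewise affine systems are tame. Without control they make finitely many transitions in bounded time \cite{TC}, and under an invertibility assumption the controllability of conewise linear systems has an algebraic test \cite{CHS}. Optimal controls may switch infinitely often, but Barles, Briani and Tr\'elat \cite[\S2.5]{BBT} report that they know no regional or hybrid optimal control problem with a fractal set of switching times.

The second group shows that piecewise affine dynamics can compute, provided they have discrete time \cite{Moore,KCG}, discontinuous vector fields \cite{AMP,AM} or discrete modes \cite{Brihaye}. Smooth equations can also be universal, in the sense that one algebraic differential equation approximates every continuous function \cite{Rubel,BP}. Neither group tells us which nonlinear behaviors a continuous piecewise affine control system reproduces \emph{exactly}.

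In this paper we answer this question for models which have finitely many cells and may have more state variables than (\ref{eq:nl}). Our main result, theorem \ref{th:main}, gives for each $n$ a single model of dimension $O(n)$, with rational coefficients and a single nonaffine equation. By the choice of one real initial condition, it reproduces any compact family of $1$-Lipschitz curves in $[0,1]^n$ exactly on any closed nowhere dense set of times. Theorem \ref{th:limit} shows that this fails on every interval, for every model. Thus a closed set of times admits exact hybridization of all such families if and only if it has empty interior. Its measure plays no role.

We obtain three further results.
\begin{itemize}
\item A problem (\ref{eq:nl})--(\ref{eq:cost}) with continuous data, compact constraints, bounded horizon and the usual convexity has a finite hybrid model with exactly the same controllable set and optimal cost (corollary \ref{cor:opt}).
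\item Inside a cube, the sections of the controllable domains of our models are exactly the compact sets in bounded time, and the countable unions of compact sets in unbounded time. There is a matching statement for rational data (theorem \ref{th:domain}).
\item For one affine system with a piecewise affine cost, the endpoints can force any closed nowhere dense subset of $[0,1]$ to consist of transition times of every optimal trajectory (corollary \ref{cor:cantor}).
\end{itemize}
These results describe the class of models and do not provide a numerical method. The real parameter is only shown to exist, and we make no claim of robustness under perturbation of the model.

The paper is organized as follows. Section \ref{sec:models} defines the models and builds a subsystem which tests membership in a closed set in a very short time. Section \ref{sec:domain} deduces the description of controllable domains. Section \ref{sec:traj} proves the main theorem, and section \ref{sec:opt} applies it to optimal control. The obstruction on intervals is proved in appendix \ref{app}.

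\section{Hybrid models defined by polyhedral constraints}\label{sec:models}

In this section we show that a hybrid model can be described by a list of constraints. We then write down the constraints of a subsystem used throughout the paper.

\subsection{Piecewise affine systems and specifications}

We write $|\cdot|$ for the maximum norm, $a_+=\max(a,0)$, $a_-=(-a)_+$ and $\N=\{1,2,\dots\}$. A \emph{polyhedral set} is a finite union of closed convex polyhedra. A \emph{piecewise affine} function is a continuous function with polyhedral graph. The distance to a polyhedral set is piecewise affine, and it has rational coefficients if the set does.

\begin{definition}
A \emph{hybrid system} is a system $\dot Y=F(Y,u)$ in which $F$ is piecewise affine and the measurable control $u$ takes values in a convex polytope. It is \emph{elementary} if the polytope is a cube and $Y=(Y_1,z)$, with $z\in\R$ and
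\begin{equation}\label{eq:elem}
\dot Y_1=AY_1+Bu+c,\qquad \dot z=\ell(Y_1),
\end{equation}
where $\ell\ge0$ is piecewise affine.
\end{definition}

\begin{definition}
A \emph{specification} on $\R^N$ consists of a compact polyhedral set $K$ and piecewise affine functions $\alpha_i,\beta_i$, all with rational coefficients. A \emph{solution} is an absolutely continuous curve $X$ in $K$ such that $\alpha_i(X)\le\dot X_i\le\beta_i(X)$ almost everywhere, for $i=1,\dots,N$.
\end{definition}

Solutions have a common Lipschitz constant. Since the inequalities can be written in integral form, the solutions on a compact interval form a compact set for uniform convergence. Suppose that the zero curve is a solution. Then solutions on countably many disjoint intervals, each vanishing at both ends, can be glued and extended by zero, because the derivative of a Lipschitz curve vanishes almost everywhere on its zero set.

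\begin{lemma}\label{lem:compile}
Given a specification, put $\iota(X)=(X,\alpha(X),\beta(X),0,0)\in\R^{5N}$. There is an elementary system with rational coefficients for which the components $Y_1$ of the trajectories with $z=0$ at both ends are exactly the curves $\iota(X)$, where $X$ is a solution.
\end{lemma}

\begin{proof}
Let $\Lambda$ be an integer which bounds $|\alpha|$ and $|\beta|$ on $K$, and the speed of $\iota(X)$ along solutions. Take $Y_1=(X,P^-,P^+,W^-,W^+)$, five controls in $[-1,1]$ for each $i$, and
\begin{gather*}
\dot X_i=\Lambda u_{i1},\qquad \dot P_i^-=\Lambda u_{i2},\qquad \dot P_i^+=\Lambda u_{i3},\\
\dot W_i^-=P_i^--\Lambda u_{i1}+\Lambda(1+u_{i4}),\qquad
\dot W_i^+=\Lambda u_{i1}-P_i^++\Lambda(1+u_{i5}).
\end{gather*}
Put $\ell=\dist(\cdot,\iota(K))$. Then $z$ is constant if and only if $Y_1$ stays in $\iota(K)$. In that case $W^\pm\equiv0$, which gives $\alpha_i(X)\le\dot X_i\le\beta_i(X)$. Conversely, along a solution the controls required by these equations lie in $[-1,1]$.
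\end{proof}

\subsection{Piecewise affine tests of membership}

A compact set $Z\subset[-1,1]^d$ is \emph{effectively closed} if an algorithm lists rational open boxes whose union is $\R^d\setminus Z$. A sequence of sets is \emph{uniformly} effectively closed if one algorithm does so for all of them.

For $S\subset\N$ put $\code S=\sum_{i\in S}4^{-i}$. Let $B_1,B_2,\dots$ be a computable list of all rational open boxes of $\R^d$, and put
\[
\Univ_d=\Big\{(\code S,r):\ S\subset\N,\ r\in[-1,1]^d\setminus\bigcup_{i\in S}B_i\Big\}.
\]
This set is effectively closed, since the numbers $\code S$ form a Cantor set from which each digit can be read at finite precision. Every compact subset of $[-1,1]^d$ is the section of $\Univ_d$ at some $\code S$.

The next lemma uses the classical coding of stacks by real numbers \cite{Moore,KCG}. The use of a real number as an oracle is also classical \cite{SS}.

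\begin{lemma}\label{lem:test}
Let $Z\subset[-1,1]^d$ be effectively closed. There are a finite union $\Delta\subset[-1,1]^{d+4}$ of disjoint closed rational boxes and a map $G:\Delta\to[-1,1]^{d+4}$, affine with rational coefficients on each box, with the following property. A point $r\in[-1,1]^d$ lies in $Z$ if and only if, for some $e\in[0,1]$, the map $G$ can be applied infinitely often to $(r,e,0,0,0)$.
\end{lemma}

\begin{proof}
A Turing machine is a finite control acting on two stacks over the symbols $1,2$. Code the empty stack by $0$ and the pushing of $i$ by $\zeta\mapsto(\zeta+2i)/5$. The intervals $[2i/5,(2i+1)/5]$, $i=0,1,2$, are disjoint. They determine the top symbol, and popping is affine on each of them. The last three coordinates hold the two stacks and the control state, which is coded by a rational number in $[0,1]$, initially $0$.

We add an instruction which reads a binary digit of $r_j$. It is defined in two disjoint cases:
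\[
\begin{array}{ll}
e\in[0,\tfrac15],\ r_j\in[-1,0]:&(e,r_j)\mapsto(5e,\ 2r_j+1),\\[2pt]
e\in[\tfrac25,\tfrac35],\ r_j\in[0,1]:&(e,r_j)\mapsto(5e-2,\ 2r_j-1).
\end{array}
\]
The control state records which case occurred. In round $k$ the program reads one more digit of each coordinate. It then knows a closed cube of side $2^{1-k}$ containing the initial $r$. It halts if this cube lies in one of the first $k$ boxes listing $\R^d\setminus Z$, and otherwise starts the next round. Let $G$ be one step of this program, undefined in the halting state.

If $r\in Z$, choose $e$ to code binary expansions of the coordinates of $r$. The program then never stops. If $r\notin Z$, either some reading is undefined, or the cubes shrink to $r$ and the program halts.
\end{proof}

\subsection{A certifier working in short time}

We now execute all the steps of $G$ in finite time, by halving the scale at each step. This acceleration was used by Asarin and Maler \cite{AM} for discontinuous vector fields. To do it with Lipschitz bounds and convex velocity sets, we use two registers which move in turn.

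Let $\mathcal K=\{(\tau,\tau\zeta):0\le\tau\le1,\ \zeta\in[-1,1]^{d+4}\}$, and call $\tau$ the \emph{level}. For $\zeta\in\Delta$ put $\widehat G(\tau,\tau\zeta)=\frac\tau2(1,G(\zeta))$. The relation
\[
\Gamma=\{(a,b)\in\mathcal K^2:\ b=\widehat G(a)\ \text{ or }\ a=\widehat G(b)\ \text{ or }\ a=b\}
\]
is a compact polyhedral set.

\begin{definition}[Certifier]
The specification $\Cert(Z)$ has the variables $a,b\in[-1,1]^{d+5}$, $g\in[-2,2]$, $g_0\in[0,1]$ and $c=(\sigma,\rho,e,0,0,0)\in\mathcal K$ with $e\ge0$. We say that it is \emph{home} if $a=b=c$ and $g=0$, and \emph{ready} if $a=b=0$ and $g=g_0=0$. Its constraints are
\begin{gather*}
|\dot g|\le1,\quad|\dot g_0|\le1,\quad|\dot c|\le g_0,\quad|\dot a|\le g_0+g_+,\quad|\dot b|\le g_0+g_-,\\
\dist((a,b),\Gamma)\le|g|,\qquad g_0=0\ \text{ or the certifier is home}.
\end{gather*}
A \emph{loop} is a solution which vanishes at both ends of its time interval. An \emph{episode} of a loop is a maximal open interval on which it is not home.
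\end{definition}

\begin{proposition}\label{prop:cert}
i. Along a loop, $(\sigma,\rho)$ is constant on each episode. If the loop is ready at a time when $\sigma>0$, this time lies in an episode, at distance at least $\sqrt\sigma$ from both ends, and $\rho/\sigma\in Z$.

ii. For all $r\in Z$ and $\sigma\in[0,1]$, some loop visits a ready state with this $\sigma$ and with $\rho=\sigma r$. Every ready state visited by a loop can be reached from $0$ in time $14\sqrt\sigma$, kept for any time, and brought back to $0$ in time $14\sqrt\sigma$.
\end{proposition}

\begin{proof}
i. On an episode $g_0=0$, so $c$ is constant. Let the loop be ready at $t_1$, with $\sigma>0$. It is not home, so $t_1$ lies in an episode $]t_0,t_2[$. There $|\dot a|\le|g|\le|t-t_1|$, while $a(t_1)=0$ and $|a(t_0)|=|a(t_2)|=\sigma$. This gives the bound on the distances.

For $(\tau,\tau\zeta)\in\mathcal K$ put $\Phi=\tau2^{-\nu}$, where $\nu\le\infty$ is the number of times $G$ can be applied to $\zeta$. Then $\Phi$ is at most the level, and $\Phi(a)=\Phi(b)$ on $\Gamma$. By lemma \ref{lem:test} it suffices to prove $\Phi(c)=0$.

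Let $E=\{t\in[t_0,t_1]:g(t)=0\}$. On $E$ we have $(a,b)\in\Gamma$, and we put $\psi=\Phi(a)=\Phi(b)$. On each complementary interval of $E$ the sign of $g$ is constant, so one of $a,b$ does not move. Hence $\psi$ has the same value at both ends, and we extend it by this value.

We claim that $\psi$ is constant near any $t\in E$ with $a(t)\neq0$. On $E$ near $t$, the ratio of the levels of $b$ and $a$ is continuous with values in $\{\frac12,1,2\}$, hence constant. By symmetry assume that it is at most $1$. Then $b=\Psi(a)$ on $E$ near $t$, where $\Psi$ is either $\widehat G$ or the identity. Over a complementary interval with both ends near $t$, the increment of $b$ is zero: either $b$ does not move, or $a$ does not move and $b=\Psi(a)$ at both ends. Moreover $\dot b=0$ almost everywhere on $E$. So $b$ is constant on $E$ near $t$, and the claim follows.

Suppose that $\psi(t_0)=\Phi(c)>0$, and let $\bar t$ be the supremum of the times up to which $\psi$ is constant. Then $\bar t\in E$. Either $\bar t=t_0$, or $\bar t$ ends a complementary interval, or it is a limit of earlier points of $E$. In each case the level of $a(\bar t)$ is at least $\Phi(c)$. The claim gives $\bar t=t_1$, which contradicts $a(t_1)=0$.

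ii. By lemma \ref{lem:test} and the proof of i, it suffices to treat a ready state with $\Phi(c)=0$. Let $g_0$ rise to $\sqrt\sigma$ and return to $0$ at unit speed, while $a=b=c$ moves along a segment from $0$ to the required value. Then move $b$ to $\widehat G(a)$, then $a$ to $\widehat G(b)$, and so on.

A move of length $\lambda\le2$ follows a segment at speed $|g|$, while $|g|$ rises to $\sqrt\lambda$ and returns to $0$ at unit speed. It takes time $2\sqrt\lambda$, and during it $\dist((a,b),\Gamma)\le g^2/2\le|g|$. Move number $k\ge0$ has length at most $3\cdot2^{-k}\sigma$. So the ready state is reached in time at most
\[
2\sqrt\sigma+\sum_{k\ge0}2\sqrt{3\cdot2^{-k}\sigma}\le14\sqrt\sigma .
\]
Constant curves are solutions, and the constraints are invariant under time reversal.
\end{proof}

\section{Characterization of the controllable domain}\label{sec:domain}

Reachable sets of analytic systems need not be subanalytic \cite{LS}, and deciding reachability is already delicate for linear systems with bounded controls \cite{DP}. For hybrid models, the difficulty of computing the controllable domain is traced in \cite{DR} to the unbounded number of transitions. Here we determine which sets occur.

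Consider an elementary system with state $(x,y)$, where $x\in\R^n$, and fix $y_0$. For $T\le\infty$, let $\Dom_T$ be the set of $x\in[-1,1]^n$ such that $(x,y_0)$ can be steered to the origin in a finite time not exceeding $T$.

\begin{theorem}[Controllable domains]\label{th:domain}
Let $D\subset[-1,1]^n$.

i. $D$ is of the form $\Dom_T$ with $T<\infty$ if and only if it is compact. It is of the form $\Dom_\infty$ if and only if it is a countable union of compact sets. In each case one system, depending only on $n$, gives all these sets as one coordinate of $y_0$ varies.

ii. If the system, $y_0$ and the finite time $T$ are required to be rational, the two classes become the effectively closed sets and the unions of uniformly effectively closed sequences.
\end{theorem}

\begin{proof}
The control enters (\ref{eq:elem}) additively and ranges over a cube. So the trajectories on $[0,T]$ issued from a compact set form a compact set, and $\Dom_T$ is compact. It is the zero set of the least distance to the origin attained by time $T$. For rational data, Euler's scheme and Gronwall's lemma compute this function of $x$ to any precision, uniformly in $T$. Since $\Dom_\infty=\bigcup_{T\in\N}\Dom_T$, all the conditions are necessary.

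Let $(Z_k)_{k\ge0}$ be uniformly effectively closed. Then
\[
Z=\big([-1,1]^n\times\{0\}\big)\cup\bigcup_{k\ge0}\big(Z_k\times\{2^{-k}\}\big)
\]
is effectively closed. Add to $\Cert(Z)$ the variables $x\in[-1,1]^n$, $\eta\in[0,1]$ and $\tau\in[-20,20]$, with
\[
0\le\dot\tau\le1,\qquad|\dot x|\le\tau_+,\qquad-\eta-\tau_+\le\dot\eta\le0 .
\]
Require that, when $-1<\tau<0$, the certifier is ready with $\sigma=1$ and $\rho=(x,\eta)$. This is a polyhedral constraint. Start with $\tau=-20$, $\eta=1$ and the certifier at $0$. Ask to end with $\tau=20$ and all other variables at $0$.

While $\tau\le0$, $x$ is constant and $\eta$ stays positive. So if a solution exists, proposition \ref{prop:cert} gives $x\in\bigcup Z_k$. Conversely let $x\in Z_k$. Keep $\tau=-20$ until $\eta$ has decreased to $2^{-k}$, and then let $\dot\tau=1$. There is time to make the certifier ready before $\tau=-1$, and to bring it, $x$ and $\eta$ to $0$ after $\tau=0$.

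At the initial state the bounds on the derivatives do not depend on $x$. So lemma \ref{lem:compile}, followed by a translation, gives $\Dom_\infty=\bigcup Z_k$. With $Z=Z_0\times\{1\}$, the same construction gives $\Dom_{40}=Z_0$. This proves ii.

For i, apply ii to $\Univ_n$, and to the sequence $\{(\theta,x):(\theta,x,2^{-k})\in\Univ_{n+1}\}$. Then regard $\theta$ as a coordinate of $y_0$.
\end{proof}

\begin{corollary}
There is a fixed rational elementary system for which the controllability of a rational point to the origin within time $40$ is $\Pi^0_1$-complete. There is one for which controllability in unbounded time is $\Sigma^0_2$-complete.
\end{corollary}

\begin{proof}
The upper bounds follow from the first paragraph of the previous proof. For hardness, let $D$ consist of $0$ and the numbers $1/i$ such that the $i$-th Turing machine never halts on the empty input. In the second case let $Z_k$ consist of $0$ and the numbers $1/i$ such that the $i$-th machine halts on no input $\ge k$.
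\end{proof}

One certifier is therefore enough to prescribe the endpoints. The next section prescribes the trajectory itself.

\section{Reproducing nonlinear trajectories by trajectories of the hybrid model}\label{sec:traj}

Curves defined on $[0,1]$ are extended by constants on both sides.

\begin{theorem}[Exact hybridization]\label{th:main}
For each $n$ there are a rational elementary system of dimension $O(n)$, with state $(x,\theta,y)$ where $x\in\R^n$ and $\theta\in\R$, a rational vector $y_0$ and an integer $T$ with the following properties. Call a trajectory \emph{$\theta$-admissible} if it starts at a point $(x_0,\theta,y_0)$ and ends on the target $\{y=0\}$. Every such trajectory lasts exactly $2T$, and we parametrize it by $[-T,T]$.

Let $\B$ be a compact set of $1$-Lipschitz curves $[0,1]\to[0,1]^n$, and let $C\subset[0,1]$ be closed and nowhere dense. Then there is $\theta\in[0,1]$ such that:

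i. every $\gamma\in\B$ is the component $x$ of a $\theta$-admissible trajectory;

ii. for every $\theta$-admissible trajectory there is $\gamma\in\B$ with $x=\gamma$ on $C\cup\{-T,T\}$.
\end{theorem}

The model will guess a code for $\gamma$ and compare $x$ with $\gamma$ in infinitely many short windows accumulating on $C$. Two difficulties arise. The comparisons must be compulsory, although a small certifier can always stay at rest. They must also read $x$, which is of order one, with variables smaller than the window. We solve the first by an auxiliary optimal control problem, whose solutions contain a ramp of slope exactly one in each window. We solve the second by measuring how far a variable with speed at most $x_i$ can rise during this ramp.

\subsection{Choice of the time windows}

Let $J_1,J_2,\dots$ be a computable list of the open subintervals of $]-1,2[$ with rational ends. Let $t_k$ be the midpoint of $J_k$, let $\varepsilon_k=|J_k|/12$, and write $s=(2-t)/3$. For a finite set $\Sigma\subset\N$ with largest element $k$, put
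\[
q_\Sigma(t,\vartheta)=\kappa_\Sigma\Big(\varepsilon_k^2-(t-t_k)^2-4^{2k+1}\varepsilon_k^2\,(\vartheta-\code\Sigma)^2\Big)
=r_\Sigma\cdot(1,s,s^2,\vartheta,\vartheta^2).
\]
Here $\kappa_\Sigma\in\,]0,1/200]$ is a rational number, computed from $\Sigma$ so that $|r_\Sigma|\le2^{-k}$. The vectors $r_\Sigma$, together with $0$, form an effectively closed set $Z_1\subset[-1,1]^5$, which does not depend on $\B$ or $C$. As in the quadratic scoring rule of \cite{Brier}, $q_\Sigma$ rewards a correct guess of $(t,\vartheta)$ and is linear in the announced coefficients.

Now put $C'=C\cup\{-1,2\}$. Consider the maximal open dyadic intervals $J\subset\,]-1,2[$ with $|J|\le\dist(J,C')$, and let $S$ be the set of their indices. We call them \emph{windows}. They are pairwise disjoint. Since $C'$ is nowhere dense, every neighborhood of a point of $C'$ contains infinitely many windows.

Fix $\vartheta=\code S$. If $\Sigma=S\cap\{1,\dots,k\}$ then $|\vartheta-\code\Sigma|\le\frac134^{-k}$, and otherwise $|\vartheta-\code\Sigma|\ge\frac234^{-k}$. Hence $q_\Sigma(\cdot,\vartheta)$ is negative everywhere, except for exactly one $\Sigma$ for each $k\in S$. For this $\Sigma$ we write $q_k$ and $\kappa_k$, and we have
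\begin{equation}\label{eq:q}
q_k(t_k)>0,\qquad q_k(t)\le\kappa_k\big(\varepsilon_k^2-(t-t_k)^2\big).
\end{equation}

\subsection{An auxiliary optimal control problem}

The \emph{generator} is the specification made of $\Cert(Z_1)$ and one more variable $p$, with
\begin{equation}\label{eq:gen}
0\le p\le3\sigma,\qquad|\dot p|\le1,\qquad p=0\ \text{ or the certifier is ready}.
\end{equation}
Define the piecewise affine vector $v\in\R^5$ by
\[
v_i=\max\big(-(p-\sigma)_+,\ \min(\rho_i,(p-\sigma)_+)\big)-6\,\delta_{i1}\min(p,\,6\sigma-2p),
\]
and the \emph{rate} by $\varphi=v\cdot(1,s,s^2,\vartheta,\vartheta^2)$. We maximize the \emph{gain} $\int_{-1}^2\varphi\,dt$ over the solutions of the generator on $[-1,2]$ which vanish at both ends. By compactness the maximum $V$ is attained.

A \emph{pulse} is a maximal open interval on which $p>0$. Outside the pulses $v=0$. On a pulse, $(\sigma,\rho)$ is constant and $\rho/\sigma\in Z_1$, by proposition \ref{prop:cert}. Put $q(t)=(\rho/\sigma)\cdot(1,s,s^2,\vartheta,\vartheta^2)$. The five weights lie in $[0,1]$ and $|\rho|\le\sigma$. So for fixed $t$, as a function of $p$,
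\begin{equation}\label{eq:rate}
\begin{array}{ll}
\varphi\text{ is strictly decreasing and }\varphi\le-p&\text{for }0\le p\le2\sigma,\\[2pt]
\varphi=\sigma q(t)-12(3\sigma-p)&\text{for }2\sigma\le p\le3\sigma .
\end{array}
\end{equation}

\begin{proposition}\label{prop:pulse}
For a solution with gain $V$, every pulse lies in a window and every window contains a pulse. If a pulse starts at $t_0$, then $p(t)=t-t_0$ on $[t_0,t_0+\sigma]$.
\end{proposition}

\begin{proof}
\emph{First step: size of a pulse.} Setting $p=0$ on a pulse gives another solution, so each pulse has nonnegative gain. Its rate is negative at the beginning, hence positive somewhere. By (\ref{eq:rate}), $p$ then exceeds $2\sigma$ and $q=q_k$ for some $k\in S$. We drop the index on $\varepsilon_k$ and $\kappa_k$.

By (\ref{eq:q}), the rate can be positive only for $|t-t_k|<\varepsilon$, and the integral of $\varphi_+$ over the pulse is at most $2\sigma\kappa\varepsilon^3$. The two passages of $p$ through $[0,2\sigma]$ cost at least $4\sigma^2$. Hence
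\begin{equation}\label{eq:size}
\sigma\le\kappa\varepsilon^3,\qquad\text{so that}\qquad\sigma\le\varepsilon\quad\text{and}\quad14\sqrt\sigma\le\varepsilon .
\end{equation}
When $p\ge\sigma$ and $|t-t_k|\ge2\varepsilon$, the rate is at most $-3\sigma\kappa\varepsilon^2$. Within the pulse these times therefore have measure at most $2\varepsilon/3$.

\emph{Second step: shape of a pulse.} Let $t'$ be the infimum of the times of the pulse at which the rate is positive. Then $|t'-t_k|\le\varepsilon$ and $p(t')\ge2\sigma$. Let $t^*$ be the last time before $t'$ with $p=\sigma$. Since $p\ge\sigma$ on $[t^*,t']$, the first step gives $t^*\ge t_k-3\varepsilon$. Also $t_0\le t^*-\sigma$.

On $[t_0,t^*]$ replace $p$ by $\tilde p(t)=(t-t^*+\sigma)_+$. This gives another solution. On $[t_0,t^*-\sigma]$ a nonpositive rate is replaced by $0$. On $[t^*-\sigma,t^*]$ we have $\tilde p\le p\le2\sigma$, so by (\ref{eq:rate}) the rate increases strictly wherever $\tilde p\ne p$. By maximality $p=\tilde p$ on this last interval. Thus $t_0=t^*-\sigma\ge t_k-4\varepsilon$, and the pulse starts with the announced ramp. The same argument at the other end shows that the pulse lies in $[t_k-4\varepsilon,t_k+4\varepsilon]\subset J_k$.

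\emph{Third step: no window is omitted.} Suppose that the window $J_k$ contains no pulse. For each window $J_j$ which does, let $I_j$ be the smallest closed interval containing its pulses. At both ends of $I_j$ we have $p=0$, the certifier is ready, and $14\sqrt\sigma\le\varepsilon_j$, by (\ref{eq:size}) and continuity. Keep the solution on $I_j$. By proposition \ref{prop:cert}, it can be joined to $0$ on both sides within $J_j$, with $p=0$. Extend by zero elsewhere. The new solution has gain $V$ and vanishes on $J_k$.

In $J_k$, make the certifier ready with a small $\sigma>0$ and with $q=q_k$. Raise $p$ to $3\sigma$ at unit speed, keep it there on a fixed neighborhood of $t_k$ on which $q_k>0$, and undo these steps. The gain increases by at least $c\sigma-O(\sigma^2)$, with $c>0$. For small $\sigma$ this contradicts maximality.
\end{proof}

\subsection{Definition of the hybrid model}

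Write $\mathbf 1=(1,\dots,1)$. Let $Z_2$ be the set of pairs $(r,r')\in[0,1]^{n+2}\times[0,1]^{n+2}$ such that $r\le\mathbf 1-r'$ and the closed box $[r,\mathbf 1-r']$ lies in $\Univ_{n+1}$. A nonempty closed box meets a given open box exactly when finitely many strict inequalities hold. Hence $Z_2$ is effectively closed.

The model is the following specification.
\begin{enumerate}
\item[(a)] A clock $t\in[-T,T]$ with $\dot t=1$, a parameter $\theta\in[0,1]$ with $\dot\theta=0$, and $x\in[0,1]^n$ with $|\dot x|\le\min(1,(t+1)_+,(2-t)_+)$.
\item[(b)] A certifier $\Cert(\Univ_6)$, whose variables $\sigma,\rho$ are written $\sigma_0$ and $(\theta',w,m)\in\R\times\R\times\R^5$. For $-1<t<2$ it is ready, with $\sigma_0=1$ and $\theta'=\theta$.
\item[(c)] The generator, whose variables all vanish unless $-1\le t\le2$.
\item[(d)] A vector $M\in[-\Lambda,\Lambda]^5$ with
\[
\big|\dot M-(\tfrac13M_2,\tfrac23M_3,0,0,0)-v\big|\le(t-2)_+,\qquad|M-50m|\le\Lambda|t-2| .
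\]
\item[(e)] A certifier $\Cert(Z_2)$, whose variables $\sigma,\rho$ are written $\sigma_2,\rho_2$. When $p>0$ it is ready and $\sigma_2=\sigma/200$.
\item[(f)] A vector $\mu\in\R^{2n+4}$. With $\xi=(w,s,x)$ and $\bar\xi=(\xi,\mathbf 1-\xi)$, it satisfies
\[
0\le\mu_i\le p,\qquad\mu_i\ge\rho_{2,i}-(\sigma_2-p)_+,\qquad-1\le\dot\mu_i\le\min\big((\bar\xi_i)_+,\,T-|t|\big).
\]
\end{enumerate}
The clock runs from $-T$ to $T$, and the variables of (b)--(f) vanish at both ends. Integrating (d) gives $M(2)=50\,m(2)$ and
\begin{equation}\label{eq:M}
M_1(2)+\vartheta M_4(2)+\vartheta^2M_5(2)=\int_{-1}^2\varphi\,dt .
\end{equation}
Since $|v_1|\le13$ and $|v_i|\le1$ for $i>1$, every solution of (c) produces $|M(2)|\le50$.

For $t\ge3$, each $\dot M_i$ contains a free term in $[-1,1]$. We can therefore bring $M_3,M_4,M_5$, then $M_2$, then $M_1$ to zero, in a time and within a range bounded by absolute constants. Choose the integer $T\ge20$ large enough for this. Then choose the integer $\Lambda$ larger than this range and than the Lipschitz constant of $M-50m$ along such curves.

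At the two ends, the bounds on the derivatives do not depend on $x$ or $\theta$. So lemma \ref{lem:compile}, followed by a translation, gives an elementary system of dimension $O(n)$ and a vector $y_0$ whose $\theta$-admissible trajectories correspond to these solutions. Nothing in (a)--(f) depends on $\B$ or $C$.

\subsection{Proof of the exactness}

\paragraph{Choice of $\theta$.}
For $\gamma\in\B$, consider the tube
\[
Q_\gamma=\{(s,x)\in[0,1]^{n+1}:\ |x-\gamma(t)|\le\dist(t,C'),\ \text{ where }t=2-3s\}.
\]
It depends continuously on $\gamma$ for the Hausdorff distance. Say that $w=\code{S'}$ is a \emph{code} of $\gamma$ if
\[
\{i:\overline{B_i}\cap Q_\gamma=\emptyset\}\subset S'\subset\{i:B_i\cap Q_\gamma=\emptyset\},
\]
where the $B_i$ are the boxes which define $\Univ_{n+1}$. Every $\gamma$ has a code, and the section of $\Univ_{n+1}$ at a code of $\gamma$ is $Q_\gamma$. Both inclusions pass to the limit when $\gamma$ and $w$ converge. So the set $W$ of all codes of curves of $\B$ is compact. Choose $\theta$ such that the section of $\Univ_6$ at $\theta$ is
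\begin{equation}\label{eq:theta}
W\times\{m\in[-1,1]^5:\ 50(m_1+\vartheta m_4+\vartheta^2m_5)\ge V\}.
\end{equation}

\paragraph{Proof of ii.}
Take a $\theta$-admissible trajectory. By (b) and proposition \ref{prop:cert}, $(w,m)$ is constant on $[-1,2]$ and lies in (\ref{eq:theta}). Thus $w$ is a code of some $\gamma\in\B$, and by (\ref{eq:M}) the generator has gain $V$.

Let $J$ be a window. By proposition \ref{prop:pulse} it contains a pulse, starting at some $t_0$. Put $\delta=\sigma/200$, which is the value of $\sigma_2$ on this pulse. Then $p(t_0)=0$ and $p(t_0+\delta)=\delta$. By (f), $\mu(t_0)=0$ and $\mu\ge\rho_2$ at $t_0+\delta$. At this time $\rho_2=\delta\,(r,r')$ with $(r,r')\in Z_2$. On $[-1,2]$ we have $\bar\xi\ge0$ and $\dot\mu\le\bar\xi$. Therefore
\[
r\le\frac1\delta\int_{t_0}^{t_0+\delta}\xi\,dt\le\mathbf 1-r' .
\]
So the mean of $\xi$ lies in $\Univ_{n+1}$. Its first coordinate is $w$. Hence the means $\bar t$ and $\bar x$ of $t$ and $x$ over $[t_0,t_0+\delta]$ satisfy
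\[
|\bar x-\gamma(\bar t)|\le\dist(\bar t,C').
\]
Let $J$ tend to a point of $C'$. By continuity $x=\gamma$ at this point. Since $x$ is constant on $[-T,-1]$ and on $[2,T]$, this proves ii.

\paragraph{Proof of i.}
Let $\gamma\in\B$ have the code $w$, and take $x=\gamma$. Let the generator follow a solution with gain $V$. Define $M$ by (d) up to $t=2$, and then bring it to zero as described above. By (\ref{eq:M}), the pair $(w,M(2)/50)$ lies in (\ref{eq:theta}). So proposition \ref{prop:cert} provides a solution of (b) with these values, and (d) holds.

Consider an episode of the generator's certifier which contains a pulse. On it $(\sigma,\rho)$ is constant, so all its pulses have the same polynomial $q_k$ and lie in the same window $J_k$. Let $[r,\mathbf 1-r']$ be the smallest closed box containing $\xi(J_k)$. Since $\gamma$ is $1$-Lipschitz and $|J_k|\le\dist(J_k,C')$, this box lies in $\{w\}\times Q_\gamma$. Hence $\bar r=(r,r')\in Z_2$.

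We have $14\sqrt{\sigma/200}\le\sqrt\sigma$. So during the first $\sqrt\sigma$ units of time of the episode, we can make the certifier of (e) ready with $\sigma_2=\sigma/200$ and $\rho_2=\sigma_2\bar r$. We bring it back to $0$ during the last $\sqrt\sigma$ units. By proposition \ref{prop:cert}, all the pulses of the episode lie in between. Outside such episodes we leave this certifier at $0$. Then (e) holds.

Finally put $\mu=\min(p,\sigma_2)\,\bar r$ on the pulses, and $\mu=0$ elsewhere. On a pulse $|\dot\mu_i|\le\bar r_i\le\bar\xi_i\le1$, and
\[
\mu_i-\rho_{2,i}+(\sigma_2-p)_+=(1-\bar r_i)(\sigma_2-p)_+\ge0 .
\]
Where $p=0$, the lower bound on $\mu_i$ follows from $|\rho_2|\le\sigma_2$. So (f) holds, and theorem \ref{th:main} is proved. \hfill$\Box$

\subsection{Optimality of the condition on the set of times}

The assumption on $C$ cannot be weakened. This remains true if we allow real coefficients, any dimension, nonconvex velocity sets, and a model built for one given curve.

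\begin{theorem}\label{th:limit}
Let $Y$ be a trajectory of a hybrid system on a compact interval $I$ of positive length. Let $\pi$ be a real affine function of the state, and let $\gamma\in C^\infty(I)$. Suppose that $\pi(\widetilde Y)=\gamma$ on $I$ for every trajectory $\widetilde Y$ on $I$ with the same endpoints as $Y$. Then, on some subinterval, $\gamma$ satisfies a nontrivial linear differential equation with constant coefficients.
\end{theorem}

The proof is given in appendix \ref{app}; it shows that each derivative of $\gamma$ is again an affine function of the state. Take $\gamma(t)=1/(2-t)$, which is a $1$-Lipschitz solution of $\dot x=x^2$ on $[0,1]$. Its derivatives are linearly independent on every interval. Hence, if $C$ contains an interval, no hybrid system satisfies i and ii of theorem \ref{th:main} for $\B=\{\gamma\}$, whatever conditions are imposed on its endpoints.

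\section{Optimal solutions of the hybrid control problem}\label{sec:opt}

\subsection{Nonlinear problems without approximation error}

Let $\Omega\subset\R^n$ and $U$ be compact, and let $f$ and $l$ be continuous on $\Omega\times U$. Assume that the sets $\{(f(x,u),\lambda):u\in U,\ \lambda\ge l(x,u)\}$ are convex. This holds, for instance, when $U$ is convex, $f$ is affine in $u$ and $l$ is convex in $u$. We consider (\ref{eq:nl})--(\ref{eq:cost}) with $x(t)\in\Omega$ and a free final time $t_f\le T_0$.

Add a coordinate $j$ with $j(0)=0$ and $l(x,u)\le dj/dt\le\max l$. Let $\B$ be the set of all curves $t\mapsto(x,j)(\min(tT_0,t_f))$ on $[0,1]$. It is compact by Filippov's theorem \cite{Filippov}. After an affine change of the coordinates $(x,j)$, its curves are $1$-Lipschitz with values in $[0,1]^{n+1}$. We use these changes of time and coordinates tacitly.

\begin{corollary}\label{cor:opt}
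Under these assumptions, let $C\subset[0,1]$ be closed and nowhere dense. For a suitable $\theta$, the system of theorem \ref{th:main} for $n+1$ has the following properties, for every $x_0$ and every target $\mathcal T\subset\R^n$.

i. The point $x_0$ is controllable to $\mathcal T$ for (\ref{eq:nl}), within $\Omega$ and in time at most $T_0$, if and only if some $\theta$-admissible trajectory starts with $x=x_0$ and ends with $x\in\mathcal T$.

ii. The infimum of $J$ equals the infimum of the final value of $j$ over these hybrid trajectories.

iii. Every optimal nonlinear trajectory is the component $x$ of an optimal hybrid one. The component $x$ of every optimal hybrid trajectory coincides on $C$ with an optimal nonlinear trajectory.
\end{corollary}

\begin{proof}
By theorem \ref{th:main}, the pairs of endpoints of $(x,j)$ are the same for $\B$ and for the admissible trajectories. Along a curve of $\B$ the final value of $j$ is at least $J$, and equality can always be chosen. This gives i and ii. Then iii follows from the two parts of the theorem.
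\end{proof}

\subsection{Structure of the transition times}

For smooth systems, Sussmann showed that any measurable control can be time-optimal, while analytic single-input systems have optimal controls which are analytic on an open dense set \cite{Sussmann}. For generic smooth single-input systems the switching set is countable \cite{BS}; see also \cite{Agrachev}. We now consider the problem of minimizing $\int\ell(Y_1)\,dt$ for the affine part of (\ref{eq:elem}), with fixed endpoints and free final time.

Cover the state space by finitely many closed convex cells on which $\ell$ is affine. A time is a \emph{transition time} if it has no neighborhood on which the trajectory stays in one cell. By Baire's theorem, the transition times always form a closed nowhere dense set.

\begin{corollary}\label{cor:cantor}
Take the system of theorem \ref{th:main} for $n=1$. Let $C\subset[0,1]$ be closed and nowhere dense, and let $\omega:[0,1]\to[-\frac12,\frac12]$ be measurable. There are endpoints for which optimal trajectories exist and all have the following properties. Every point of $C$ is a transition time, for every choice of the cells, and $\dot x=\omega$ almost everywhere on $C$.
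\end{corollary}

\begin{proof}
Take $\gamma(t)=\frac12+\int_0^t\omega$ and $\B=\{\gamma\}$. The $\theta$-admissible trajectories all have the same endpoints. They are the trajectories of cost zero between these endpoints, hence the optimal ones. Since $x=\gamma$ on $C$, we have $\dot x=\omega$ almost everywhere on $C$.

An interval around a point of $C$ contains pulses in two different windows, and these pulses belong to different episodes. So it contains a time when $p>0$, and the end of an episode, when the generator has $a=c\ne0$. The midpoint of these two states violates (\ref{eq:gen}). Thus $\ell$ vanishes at the two states and is positive at their midpoint. They cannot lie in one convex cell on which $\ell$ is affine.
\end{proof}

When $C$ is a Cantor set, this gives an example of the kind missing in \cite{BBT}, and $C$ may have positive measure. No optimal trajectory is then a finite or countable concatenation of arcs lying in single cells. The non-Zeno assumption of \cite{DR} is therefore a real restriction for general hybrid problems, even with affine dynamics and a cost independent of the control.

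\section{Conclusion}

We have determined the closed sets of times on which finite continuous piecewise affine models, with extra state variables, can be exact for all compact families of $1$-Lipschitz curves in a cube. They are the nowhere dense sets, and one elementary system for each dimension serves for all of them. In particular the controllable sets and optimal costs of continuous problems with compact constraints, bounded horizon and convex extended velocity sets are reproduced without error.

The same result shows that finitely many affine pieces do not by themselves make a control problem simple. A general structure theory for hybrid optimal control must use more, for instance low dimension, genericity, or the fact that the model interpolates a smooth field on a fine mesh. We do not know the least dimension in which transition sets of positive measure can be forced, nor whether uncountable transition sets can persist under all small perturbations of the affine pieces.

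\appendix

\section{Proof of the obstruction to exactness on an interval}\label{app}

We prove theorem \ref{th:limit}. Its assumption is inherited by subintervals, so we may shrink $I=[t_0,t_1]$. The set of pairs $(Y,F(Y,u))$ is a finite union of convex polyhedra, whose fibers over the states are bounded. By Filippov's selection lemma \cite{Filippov}, the trajectories are the absolutely continuous curves for which $(Y,\dot Y)$ lies in this set almost everywhere.

\paragraph{First step: reduction to affine feedbacks.}
Let $L$ be an affine subspace of least dimension which contains $Y(t)$ on a subinterval, and shrink $I$ to this subinterval. Let $\vec L$ be the direction of $L$. Intersect the above polyhedra with $L\times\vec L$, and let $\Pi_1,\Pi_2,\dots$ be the finitely many faces of the results.

A vertex of a fiber of $\Pi_k$ solves a subsystem of the inequalities defining $\Pi_k$, turned into equalities. It is therefore the value of one of finitely many affine maps $L\to\vec L$. Whether such a value lies in the fiber depends on the signs of finitely many affine functions on $L$. By minimality of $L$, those which are not identically zero vanish along $Y$ only on a nowhere dense set. After shrinking $I$, the curve $Y$ thus stays in an open convex subset $O$ of $L$ on which all these signs are constant. Over $O$, each nonempty fiber of $\Pi_k$ is the convex hull of the values of fixed affine maps $V_{k,j}$.

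Let $W_k$ be the space of vectors $w$ such that $(0,w)$ is parallel to the affine hull of $\Pi_k$. Choose measurably $k(t)$ such that $(Y,\dot Y)$ lies in the relative interior of $\Pi_{k(t)}$. Then the differences of the vectors $V_{k(t),j}(Y(t))$ span $W_{k(t)}$, and
\[
\dot Y=\sum_j\alpha_j(t)\,V_{k(t),j}(Y),\qquad\alpha_j>0,\qquad\sum_j\alpha_j=1,
\]
with measurable $\alpha_j$. Put $A(t)=\sum_j\alpha_j(t)\,DV_{k(t),j}$.

Say that a curve $\widetilde Y$ in $O$ \emph{follows the pattern} if its position and velocity lie in $\Pi_{k(t)}$ almost everywhere. For every $\zeta\in\vec L$, the vector $(\zeta,A(t)\zeta)$ is parallel to the affine hull of $\Pi_{k(t)}$. So for such a curve, $\zeta=\widetilde Y-Y$ satisfies
\begin{equation}\label{eq:lin}
\dot\zeta-A(t)\zeta\in W_{k(t)} .
\end{equation}
Let $\mathcal F$ be the set of curves which follow the pattern and have the same endpoints as $Y$.

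Let $R(t)$ be the space of values $\zeta(t_1)$ of the solutions of (\ref{eq:lin}) with $\zeta(t)=0$. It decreases as $t$ increases, so it changes finitely many times. The essential supports of the sets $\{t:k(t)=k\}$ are closed and cover $I$. We can therefore choose an open interval $J\subset I$ and an index $k_0$ such that $R(t)$ is a fixed space $R$ on $\overline J$, and $k(t)=k_0$ on a set of positive measure in every subinterval of $J$.

\paragraph{Second step: small variations in $J$ can be completed.}
Consider measurable $\beta_j$ with $\sum_j\beta_j=0$ and $|\beta_j|/\alpha_j$ bounded. When this bound is small, replacing $\alpha$ by $\alpha+\beta$ gives a curve $Y^\beta$ issued from $Y(t_0)$ which follows the pattern. Its derivative at $\beta=0$, in the direction $\beta$, solves
\[
\dot\zeta=A(t)\zeta+\sum_j\beta_j\,V_{k(t),j}(Y),\qquad\zeta(t_0)=0 .
\]
Since all $\alpha_j$ are positive, the inputs in this equation are dense among the integrable functions with values in $W_{k(t)}$. The same holds for inputs supported in a given subinterval.

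Fix $t_2\in J$. If $\beta$ vanishes before $J$, then $Y^\beta(t_1)-Y(t_1)\in R$ by (\ref{eq:lin}). The derivatives at $t_1$ in directions supported in $[t_2,t_1]$ form a dense subspace of $R(t_2)=R$, hence all of $R$. Choose finitely many such directions giving a basis of $R$, and apply the implicit function theorem. It shows that every sufficiently small multiple of a given $\beta$ supported in $J\cap[t_0,t_2]$ can be completed, on $[t_2,t_1]$, so that the resulting curve lies in $\mathcal F$.

\paragraph{Third step: the derivatives of $\gamma$ are affine functions of the state.}
Suppose that an affine function $\pi_i$ on $L$ satisfies $\pi_i(\widetilde Y)=\gamma^{(i)}$ on $J$ for all $\widetilde Y\in\mathcal F$. This holds for $i=0$ with $\pi_0=\pi$. By the second step and density, $D\pi_i\,\zeta=0$ on $J\cap[t_0,t_2]$ for every solution of (\ref{eq:lin}) which vanishes before $J$.

Let $w\in W_{k_0}$, and let $t'<t_2$ be a density point in $J$ of the set $\{k(t)=k_0\}$. Take the input equal to $w$ on the part of this set after $t'$, and to $0$ elsewhere. Then $\zeta(t'+\eta)=\eta w+o(\eta)$, so $D\pi_i\,w=0$.

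Put $\pi_{i+1}=D\pi_i\circ V_{k_0,1}$. For $\widetilde Y\in\mathcal F$ and almost every $t\in J$ with $k(t)=k_0$, the velocity of $\widetilde Y$ differs from $V_{k_0,1}(\widetilde Y)$ by an element of $W_{k_0}$. Hence $\gamma^{(i+1)}=\pi_{i+1}(\widetilde Y)$ at these times. They are dense in $J$ and both sides are continuous, so the equality holds on $J$.

By induction $\gamma^{(i)}=\pi_i(Y)$ on $J$ for every $i$. The affine functions on $L$ form a space of finite dimension, so the derivatives of $\gamma$ are linearly dependent on $J$. \hfill$\Box$

\end{document}
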